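# On the Running Time of Sandwich Methods in the Bicriteria Minimum Cost Flow Problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A sandwich method approximates the efficient frontier of a bicriteria flow problem with relative error $\epsilon$ by solving $O(\epsilon^{-1/2})$ scalar problems on one network with $m$ arcs. We ask whether these problems can share their work, and we prove conditional lower bounds on the total time. For $\epsilon=m^{-\alpha}$ with fixed $0<\alpha\le 2$, every algorithm needs time $m^{1-o(1)}\epsilon^{-1/2}$ under the directed $k$-Cycle Hypothesis. For every fixed $\alpha>0$, the same bound holds for combinatorial algorithms under the combinatorial $k$-Clique Hypothesis. For $\alpha>1$, every algorithm needs time $m^{1/2-o(1)}\epsilon^{-1/2}$ under the Strong Exponential Time Hypothesis (SETH). These bounds hold for two linear criteria, and for the mean and second moment of independent random costs. For linear criteria with polynomially bounded integer data, the chord rule matches the first two bounds. Under SETH it is also optimal, up to a factor $m^{o(1)}$, for computing the exact frontier.

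**Keywords:** Bicriteria Minimum Cost Flow; Sandwich Algorithms; Efficient Frontier; Stochastic Costs; Fine-Grained Complexity

## 1. Introduction

The efficient frontier of a bicriteria flow problem may have exponentially many vertices, as Ruhe [1] showed with the networks of Zadeh [2]. One therefore encloses it between two polygonal lines. Fruhwirth *et al.* [3], Rote [4] and Yang and Goh [5] gave sandwich methods which reach the error $\epsilon$ after $O(\epsilon^{-1/2})$ scalar problems. Kostrzewska and Socha [6] introduced the Trapezium Algorithm, which has the same rate, and applied it to the mean and second moment of a random cost. Daskalakis *et al.* [7] compared the number of scalar problems with the optimum for each instance. One linear minimum cost flow problem can now be solved in time $m^{1+o(1)}$ [8,9], so for linear criteria a whole run takes time $m^{1+o(1)}\epsilon^{-1/2}$.

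The convergence results above count calls to a solver. However, all calls concern the same network, and neighbouring calls have nearly the same objective. An algorithm which sees the network might use preprocessing or warm starts to obtain a time such as $m^{1+o(1)}+\epsilon^{-O(1)}$. Bounds on the number of calls do not exclude this. Conditional time bounds are known for the nonconvex bicriteria path problem [10] and for Pareto sums [11]. We know of none for the approximation of the convex frontier of a flow problem.

In this paper we show that an $\epsilon$-approximation of a single frontier can answer of the order of $\epsilon^{-1/2}$ reachability questions, each about a graph with of the order of $m$ arcs. The number of questions may be far larger than $m$. This reduction is unconditional, and the three bounds in the abstract follow from it under the respective hypotheses.

Several ingredients come from earlier work. Our folding levels are a form of the counting gadget of Disser and Skutella [12], which goes back to [2] and which they used to prove NP-hardness results for parametric flows. Cycle detection was used to prove lower bounds for dynamic graph problems in [13,14]. The passage from cliques to cycles is due to Lincoln *et al.* [15], and satisfiability was encoded in families of maximum flow problems by Krauthgamer and Trabelsi [16]. Our contribution is to let all folding levels control one shared graph, so that $K$ answers remain visible at a relative accuracy of order $K^{-2}$. This is the scale at which sandwich methods work.

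Section 2 states the problem and the hypotheses. Section 3 describes the reduction, and Section 4 gives the lower bounds. Section 5 contains an example and Section 6 the conclusions. All proofs are in the Appendix.

## 2. Problem Statement

Consider a directed network with $m$ arcs, incidence matrix $D$, net outflows $b$ and capacities $u$. Parallel arcs are allowed. We study the problem

$$\min\,[f_1(x),f_2(x)]^T\quad\text{s.t.}\quad x\in X=\{x: Dx=b,\ 0\le x\le u\}\tag{1}$$

in two versions. In the *linear problem*, $f_1(x)=c^Tx$ and $f_2(x)=\bar c^{\,T}x$ with $c,\bar c\ge0$. In the *moment problem* of [6], the arc costs $C_e\ge 0$ are independent, with means $c_e$ and variances $\sigma_e^2\ge0$, and

$$f_1(x)=E[C^Tx]=c^Tx,\qquad f_2(x)=E[(C^Tx)^2]=(c^Tx)^2+\sum_e\sigma_e^2x_e^2 .$$

All input data, including the variances, are integers.

Let $P=\{(f_1(x),f_2(x)):x\in X\}+R_+^2$. Let $M=(M_1,M_2)$ consist of the largest values of $f_1$ and $f_2$ on the efficient frontier.

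**Definition 1**

An *$\epsilon$-approximation* is a convex decreasing polygonal line, given by its ordered list of vertices, whose sum $Q$ with $R_+^2$ satisfies $P+\epsilon M\subseteq Q$ and $Q+\epsilon M\subseteq P$.

No flows have to be returned. The definition is weak, which strengthens the lower bounds. It is satisfied by a chord approximation with vertical error $\epsilon M_2$, or with multiplicative error $1+\epsilon$. We use only its consequence

$$\Big|\min_{q\in P}w^Tq-\min_{q\in Q}w^Tq\Big|\le\epsilon\,w^TM\qquad(w\in R_+^2).\tag{2}$$

For fixed $\alpha>0$, let $A(\alpha)$ be the task of computing an $\epsilon$-approximation when $\epsilon\ge m^{-\alpha}$ and all data are at most $m^\alpha$ in absolute value. Algorithms run on a word RAM with logarithmic word length and may be randomized with bounded error. Output coordinates are rationals of logarithmic length.

The following upper bound is a combination of known results.

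**Lemma 1**

*For the linear problem with polynomially bounded data, the chord rule computes an $\epsilon$-approximation in time $m^{1+o(1)}\epsilon^{-1/2}$ for $m^{-O(1)}\le\epsilon\le1$. It computes an exact frontier with $K$ vertices in time $m^{1+o(1)}K$.*

Proof: See Appendix.

We use three standard, unproved hypotheses.

- **Cycle Hypothesis** [13,14]. For every $\delta>0$ there is a $k$ such that directed $k$-cycles in graphs with $h$ arcs cannot be detected in time $O(h^{2-\delta})$.
- **Clique Hypothesis** (see [15]). For no $k\ge3$ and $\delta>0$ does a combinatorial algorithm detect $k$-cliques in graphs with $n$ vertices in time $O(n^{k-\delta})$.
- **SETH** [17]. For every $\delta>0$ there is a $k$ such that $k$-SAT with $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$.

As usual, "combinatorial" is an informal term which excludes fast matrix multiplication. Our reductions use only enumeration, elementary arithmetic and binary search.

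## 3. The Folding Network

### 3.1. Switched Graphs

**Definition 2**

A *switched graph* is an acyclic directed graph $H$ with $h$ arcs, together with $p\ge1$ pairs of nodes $(a_i,b_i)$ and $r\ge0$ *switches*. Some arcs carry a label from $\{1,\dots,r\}$. For $\omega\in\{0,1\}^r$, the graph $H_\omega$ is obtained by deleting every arc whose label $j$ has $\omega_j=1$. The *question* $(i,\omega)$ asks whether $H_\omega$ contains a path from $a_i$ to $b_i$.

There are $2^rp$ questions. Let $\ell_j$ be the number of arcs with label $j$, and let $\ell=\sum_j\ell_j$.

### 3.2. Construction

Define

$$B_j=2^j(2p+2),\qquad Z_1=2p,\qquad Z_{j+1}=2Z_j+\ell_j,$$

and put $B=B_r$ and $Z=Z_{r+1}$. Then

$$\max\{B/2,\ \ell\}\le Z\le 2^r(2p+\ell),\qquad Z_j\le2^{j-r-1}Z.\tag{3}$$

Replace each labelled arc $e=(v,v')$ of $H$ by a path $v\to e^-\to e^+\to v'$, and call its middle arc a *gate*. The resulting graph is the *core*. All its arcs have capacity 1 and cost 0.

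Add nodes $s_0,t_0,\dots,s_r,t_r$ and $a_1',b_1',\dots,a_p',b_p'$. For $j=1,\dots,r$ and $k=1,\dots,p$, add the arcs of **Table 1**.

**Table 1. Arcs outside the core.**

| Type | Arcs | Capacity | Cost |
|---|---|---|---|
| straight | $s_j\to s_{j-1}$, $\ t_{j-1}\to t_j$ | $Z_j$ | $0$ |
| crossed | $s_j\to t_{j-1}$, $\ s_{j-1}\to t_j$ | $Z_j$ | $B_j$ |
| control, for each $e$ with label $j$ | $s_j\to e^-$, $\ e^+\to t_j$ | $1$ | $B_{j-1}$ |
| opening | $s_0\to a_k'$, $\ b_k'\to t_0$ | $1$ | $2k-1$ |
| closing | $a_k'\to t_0$, $\ s_0\to b_k'$ | $1$ | $2k+1$ |
| link | $a_k'\to a_k$, $\ b_k\to b_k'$ | $1$ | $0$ |

This gives an acyclic network $N$ with source $s_r$, sink $t_r$ and $O(h+p+r)$ arcs. The arcs leaving $s_r$ have total capacity $Z$.

### 3.3. Prices and Base Flows

Fix a question $(i,\omega)$. Put $y_0=2i$ and

$$y_j=\begin{cases}y_{j-1}&\text{if }\omega_j=0,\\ B_j-y_{j-1}&\text{if }\omega_j=1,\end{cases}\tag{4}$$

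and let $y=y_r$. By induction $2\le y_j\le B_j-2$. Hence

$$y_j\le B_{j-1}-2\ \text{ if }\omega_j=0,\qquad y_j\ge B_{j-1}+2\ \text{ if }\omega_j=1.\tag{5}$$

The *profit* of a flow in $N$ is $2y$ times its value minus its cost. Thus one price encodes the whole question. A gate with label $j$ is *closed* if $\omega_j=1$.

Take an $s_0$–$t_0$ flow of value $F_0\le Z_1$ which uses only opening, closing, link and core arcs, and no closed gate. We *extend* it to an $s_j$–$t_j$ flow of value $F_j$, for $j=1,\dots,r$ in turn.

- If $\omega_j=0$, put $F_{j-1}$ on both straight arcs of level $j$. Then $F_j=F_{j-1}$.
- If $\omega_j=1$, put $Z_j$ on both straight arcs and $Z_j-F_{j-1}$ on both crossed arcs. Put one unit on each path $s_j\to e^-\to e^+\to t_j$. Then $F_j=2Z_j-F_{j-1}+\ell_j$.

In both cases flow is conserved and $0\le F_j\le Z_{j+1}$, so the extension is feasible.

The *base flow* is the extension of the flow which sends one unit along $s_0\to a_k'\to t_0$ and one along $s_0\to b_k'\to t_0$ for every $k<i$. This initial flow has value $2(i-1)$ and cost $4i(i-1)$. Hence, once the numbers $\ell_j$ are known, the value and cost of the base flow can be computed in $O(r+1)$ operations.

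**Lemma 2**

*If the answer to $(i,\omega)$ is no, the base flow has maximum profit. If the answer is yes, there is a flow whose value differs from that of the base flow by exactly 1 and whose profit is larger by 2.*

Proof: See Appendix.

### 3.4. Reading the Frontier

**Theorem 1**

*From a switched graph one can construct, in a linear number of arithmetic operations, an acyclic instance of the linear problem with $O(h+p+r)$ arcs and a number $\epsilon$ with*

$$1/\epsilon\le 800\cdot4^r\,p\,(p+\ell),\tag{6}$$

*such that all data are at most $1/\epsilon$ and the following holds. Given an $\epsilon$-approximation with $J$ vertices, each question can be answered in $O(1+r+\log J)$ arithmetic operations. The exact frontier of this instance has $O((r+1)2^rp)$ vertices.*

*Except for the last sentence, the same is true of the moment problem, with only one random arc.*

Proof: See Appendix.

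If $\ell=O(p)$, then (6) says that the number of questions is $\Omega(\epsilon^{-1/2})$.

## 4. Lower Bounds on the Running Time

In this section $\delta>0$ is an arbitrary constant. Statements about $A(\alpha)$ hold both for the linear problem and for the moment problem.

**Theorem 2**

*Let $0<\alpha\le2$. Under the Cycle Hypothesis, no algorithm solves $A(\alpha)$ in time $O(m^{1+\alpha/2-\delta})$. For the linear problem this holds even for one unit of flow in an uncapacitated acyclic network.*

Proof: See Appendix.

For $\alpha>2$ there are more questions than arcs, so the questions cannot be listed in the network. Here the switches are needed.

**Theorem 3**

*Let $\alpha>0$. Under the Clique Hypothesis, no combinatorial algorithm solves $A(\alpha)$ in time $O(m^{1+\alpha/2-\delta})$.*

Proof: See Appendix.

**Theorem 4**

*Assume SETH.*

*(a) For $\alpha>1$, no algorithm solves $A(\alpha)$ in time $O(m^{1/2+\alpha/2-\delta})$.*

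*(b) For $\beta>0$, no algorithm computes in time $O(m^{1+\beta-\delta})$ the exact frontier of every linear problem with data at most $m^{1+2\beta}$ and at most $m^\beta$ frontier vertices.*

Proof: See Appendix.

By Lemma 1, the exponents in Theorems 2, 3 and 4(b) are attained for the linear problem. In Theorem 3 this means that they are attained by the chord rule with the solver of [9], whether or not one calls that solver combinatorial.

Taking $\alpha=1/C$ in Theorem 2 and $\alpha=2C$ in Theorem 4(a) gives the following limits on preprocessing.

**Corollary 1**

*Let $C\ge1$ be constant, and consider either problem with polynomially bounded data. Under the Cycle Hypothesis, $\epsilon$-approximations cannot be computed in time $m^{1+o(1)}+O(\epsilon^{-C})$. Under SETH, they cannot be computed in time $O(m^C+m^{1/2-\delta}\epsilon^{-1/2})$.*

## 5. Example

Let $p=r=1$, and let $H$ be the single arc $a_1\to b_1$. Then $B_0=4$, $B_1=8$ and $Z_1=2$. **Table 2** gives the minimum costs in $N$ when this arc is unlabelled and when it has label 1.

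**Table 2. Minimum cost for each flow value.**

| Flow value | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Arc unlabelled | 0 | 2 | 8 | 18 | 32 | infeasible |
| Arc labelled | 0 | 2 | 8 | 16 | 28 | 40 |

For $\omega=0$ the price is $2y=4$ and the base flow is zero. In both networks a flow of value 1 has profit 2, so the answer is yes.

For $\omega=1$ the price is 12. In the first network the base flow has value 4 and profit 16, while value 3 gives profit 18. The answer is again yes. In the second network the base flow has value 5 and profit 20, which is the maximum. The frontier thus shows that the path has been cut.

## 6. Conclusions

For linear criteria, a sandwich method which solves every scalar problem from the beginning has the best possible worst-case exponent in two settings. The first is approximation with $\epsilon=m^{-\alpha}$ and $\alpha\le2$, under the Cycle Hypothesis. The second is exact computation, under SETH. Under the Clique Hypothesis, no combinatorial algorithm improves on this exponent at any polynomial accuracy. The lower bounds for approximation also hold for the moment bicriterion.

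For $\alpha>2$ and unrestricted algorithms, a factor $m^{1/2}$ remains between Theorem 4(a) and Lemma 1, and we leave this gap open. Our bounds are stated in terms of the number of arcs, so they do not exclude faster methods for dense or planar networks.

## Appendix

### Proof of Lemma 1

Rote [4] proved the following. For a convex function on an interval of length $L$ with total slope increase $\Delta$, the chord rule reaches the vertical error $\epsilon$ in $O(1+\sqrt{L\Delta/\epsilon})$ steps.

If the frontier is not a single point, divide its coordinates by $M_1$ and $M_2$ and rotate it by $\pi/4$. Then $L\le\sqrt2$ and $\Delta\le2$, and the vertical direction corresponds to $M$. Hence $O(\epsilon^{-1/2})$ steps give an $\epsilon$-approximation. With tolerance zero, the rule stops after $O(K)$ steps (see [7]).

By [9], an integral minimum cost flow for polynomially bounded integer data can be found in time $m^{1+o(1)}$. The weights in a chord step are differences of objective values of integral flows, so they are polynomially bounded integers. The two lexicographic minima are also found with such weights. ■

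### Proof of Lemma 2

Let $\pi$ be a node potential with $\pi(t_j)=y_j$ and $\pi(s_j)=-y_j$ for all $j$. Define the *gain* of an arc $e=(v,v')$ by $\gamma_e=\pi(v')-\pi(v)-c_e$. By flow conservation, the profit of a flow $x$ is $\sum_e\gamma_ex_e$. Hence $x$ has maximum profit if it saturates every arc of positive gain and leaves every arc of negative gain empty.

At level $j$ the straight arcs have gain $y_j-y_{j-1}$, and the crossed arcs have gain $y_j+y_{j-1}-B_j$. If $\omega_j=0$, these gains are zero and negative, respectively. If $\omega_j=1$, they are positive and zero. Every extension therefore satisfies the optimality conditions on these arcs.

*Suppose that the answer is yes.* Take a path from $a_i$ to $b_i$ in the core which avoids the closed gates. Add one unit along

$$s_0\to a_i'\to a_i\to\dots\to b_i\to b_i'\to t_0$$

to the initial flow, and extend the result. Every $F_j$ changes by $\pm1$. Outside the new path, only straight or crossed arcs of gain zero change their flow. The gains along the new path add up to $2y_0-2(2i-1)=2$, as claimed.

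*Suppose that the answer is no.* Let $S$ be the set of core nodes reachable from $a_i$ within the core without using closed gates. Then $b_i\notin S$. Put $\pi=-1$ on $S$ and $\pi=1$ on the rest of the core, and put

$$\pi(a_k')=-\pi(b_k')=2|k-i|-1 .$$

We check the remaining arcs for the base flow.

1. A core arc other than a closed gate is empty. It does not leave $S$, so its gain is at most 0.
2. A closed gate $e^-\to e^+$ is saturated. It is the only core arc entering $e^+$, so $e^+\notin S$ and its gain is at least 0.
3. A control arc of level $j$ has gain $y_j-B_{j-1}\pm1$. By (5), this is positive when $\omega_j=1$, and then the arc is saturated. It is negative when $\omega_j=0$, and then the arc is empty.
4. The opening arcs with index $k$ have gain $2(i-k)+2|i-k|$, and the closing arcs have gain $2(i-k)-2|i-k|$. For $k<i$ these gains are nonnegative and the arcs are saturated. For $k\ge i$ they are nonpositive and the arcs are empty.
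5. The link arcs are empty. For $k\ne i$ their gains are at most 0, since $\pi(a_k')\ge1$ and $\pi(b_k')\le-1$. For $k=i$ their gains are 0, since $a_i\in S$ and $b_i\notin S$.

Thus the base flow has maximum profit. ■

### Proof of Theorem 1

Add to $N$ an arc $e_0$ from $s_r$ to $t_r$ with capacity $2Z$ and cost 1. Require $2Z$ units to be sent from $s_r$ to $t_r$. Feasible flows then correspond one-to-one to flows in $N$. Write $z=x_{e_0}$ and $\mu=c^Tx$. We have $Z\le z\le2Z$ and

$$\mu+(2y-1)z=4yZ-\text{profit}.\tag{7}$$

By (3), capacity times cost sums to at most $\frac43ZB$ over the crossed arcs and to at most $\ell B\le ZB$ over the control arcs. Over the opening and closing arcs it sums to $4p(p+1)\le ZB$, and for $e_0$ it equals $2Z\le\frac12ZB$. Hence $\mu\le4ZB$ on $X$.

Put $\epsilon=1/(100ZB)$. Then (6) follows from (3). Fix a question, let $(\mu_0,z_0)$ belong to its base flow, and put

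$$\Lambda(x)=(\mu-\mu_0)+(2y-1)(z-z_0).$$

By Lemma 2 and (7), the answer no implies $\Lambda\ge0$ on $X$. The answer yes gives a flow $x^*$ with $\Lambda(x^*)=-2$ and $|z^*-z_0|=1$. For this flow $|\mu^*-\mu_0|\le2y+1\le2B$.

*Linear problem.* Take $f_1=\mu$, $f_2=z$ and $w=(1,2y-1)$. The minimum of $w^Tf$ equals its base value if the answer is no, and is smaller by at least 2 otherwise. The error in (2) is at most $8\epsilon ZB<1$, so the two cases can be distinguished.

*Moment problem.* Let the cost of $e_0$ have mean 1 and variance $\sigma^2=8B^2$, for instance with a gamma distribution. Let all other costs be deterministic. Then $f_2=\mu^2+\sigma^2z^2\le48Z^2B^2$. Put

$$\theta=\frac{2\sigma^2z_0}{2y-1},\qquad w=(\theta-2\mu_0,\ 1).$$

We have $\theta\ge8ZB$. Therefore $w\ge0$, and $\theta\ge4B^2$ by (3). Expanding the squares shows that $w^Tf(x)$ exceeds its base value by

$$\theta\Lambda(x)+(\mu-\mu_0)^2+\sigma^2(z-z_0)^2.\tag{8}$$

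If the answer is no, the minimum of (8) is 0. If the answer is yes, take the midpoint of $x^*$ and the base flow. There (8) is at most

$$-\theta+B^2+2B^2\le-\theta/4 .$$

The error in (2) is at most

$$\epsilon\,(4\theta ZB+48Z^2B^2)\le10\,\epsilon\,\theta ZB=\theta/10<\theta/8,$$

so the two cases can again be distinguished.

In both problems all data are at most $1/\epsilon$. The base value takes $O(r+1)$ operations, and the minimum of $w^Tq$ over the approximation is found by binary search.

It remains to count the vertices of the linear frontier. The minimum cost in $N$ is a convex piecewise linear function of the flow value. Its slopes are costs of simple augmenting paths, so they are integers. Every arc of nonzero cost meets one of the $2r+2$ nodes $s_j,t_j$ and costs at most $B$. Hence the slopes lie in $[0,(4r+4)B]$, and there are $O((r+1)B)$ vertices. ■

In the next three proofs we pad instances with useless arcs to reach a stated value of $m$. A randomized algorithm is repeated $O(\log m)$ times on each instance, and each question is decided by majority. The notation $\tilde O$ hides logarithmic factors.

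### Proof of Theorem 2

Suppose that such an algorithm exists. We may assume $\delta\le\alpha/2$. Take any fixed $k$ and a directed graph with $h$ arcs and no isolated vertices.

As in [18], colour the vertices at random with the residues modulo $k$, and keep only the arcs along which the colour increases by 1. Split each vertex of colour 0 into a node $a_i$ with its outgoing arcs and a node $b_i$ with its incoming arcs. The resulting graph $H$ is acyclic. A path from $a_i$ to $b_i$ gives a $k$-cycle, and a given $k$-cycle produces such a path with probability at least $k^{-k}$.

Divide the $O(h)$ pairs into $O(h^{1-\alpha/2})$ groups of at most $\lceil h^{\alpha/2}\rceil$ pairs. Apply Theorem 1 to each group with $r=\ell=0$. Then $1/\epsilon=O(h^\alpha)$, so after padding we have an instance of $A(\alpha)$ with $m=\Theta(h)$. All questions are answered in time

$$\tilde O(h^{1-\alpha/2}\,h^{1+\alpha/2-\delta})=\tilde O(h^{2-\delta}).$$

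A constant number of colourings suffices, and $\delta$ does not depend on $k$. This contradicts the Cycle Hypothesis.

For the last assertion, replace Theorem 1 by the following construction for a group of $p$ pairs. Give the arcs of $H$ the cost vector $(0,0)$. Add arcs $s\to a_j$ and $b_j\to t$ with cost vector $(p-j,j^2)$, and an arc $s\to t$ with cost vector $(2p,2p^2)$. Send one unit from $s$ to $t$.

For $w=(2i,1)$, a path which enters $H$ at $a_j$ and leaves it at $b_{j'}$ has weight

$$4ip-2i^2+(j-i)^2+(j'-i)^2 .$$

The direct arc has weight $4ip+2p^2$. So the minimum is $4ip-2i^2$ if $a_i$ reaches $b_i$, and it is larger by at least 1 otherwise. Since $w^TM\le6p^2$, the accuracy $\epsilon=1/(13p^2)$ suffices. ■

### Coding by Switches

The last two proofs use the following device. A set of $n$ objects can be coded by distinct subsets of equal size of a *block* of $\log_2n+O(\log\log n)$ switches, by taking subsets of half the block. A block *selects* an object if exactly the switches of its code equal 1.

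Suppose that one object is specified in each of several blocks. Their *bundle* consists of parallel arcs, one labelled by each switch in their codes. No code contains another. Hence, when every block selects an object, all arcs of the bundle are deleted if and only if all the specified objects are selected.

### Proof of Theorem 3

Again assume $\delta\le\alpha/2$. For a large constant $d$, put

$$q=\max\{0,\lfloor(\alpha/2-1)d\rfloor\},\qquad k=2d-1+q .$$

We detect a $k$-clique in a graph $G$ with $n$ vertices.

Following [15], form layers $0,\dots,2d-1$, each containing a copy of every ordered $d$-clique of $G$. Join $(v_1,\dots,v_d)$ to every clique $(v_2,\dots,v_d,v)$ in the next layer, and say that this arc *introduces* $v$. Let $a_i$ and $b_i$ be the copies of the $i$-th clique in the first and last layers. There are $p\le n^d$ pairs, and we may assume $p\ge1$.

A path from $a_i$ to $b_i$ is a cyclic sequence of $2d-1$ vertices which starts with the $i$-th clique and in which any $d$ consecutive vertices form a clique. Any two positions lie in such a window, so the sequence is a $(2d-1)$-clique. Each of its vertices is introduced by an arc of the path. Conversely, every $(2d-1)$-clique gives such a path.

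Take $q$ blocks of switches, each coding the vertices of $G$. If $q>0$, replace each arc which introduces $v$ by bundles in series. Use one bundle for every block and every vertex not adjacent to $v$, including $v$ itself. The series can be traversed exactly when all selected vertices are adjacent to $v$. Hence $G$ has a $k$-clique if and only if some question $(i,\omega)$ has the answer yes, where $\omega$ selects $q$ pairwise adjacent vertices.

The switched graph has $\tilde O(n^{d+2})$ arcs, and $2^r=\tilde O(n^q)$. We pad all instances to $m=n^{d+3}$ arcs.

- If $\alpha\ge2$, use one instance. By (6), $1/\epsilon=\tilde O(n^{2q+2d+2})$. This is at most $m^\alpha$ for large $n$, because $2q+2d\le\alpha d$. In this case $k\ge(1+\alpha/2)d-2$.
- If $\alpha<2$, then $r=\ell=0$ and $k=2d-1$. Use $O(n^{(1-\alpha/2)d})$ instances, each with at most $\lceil n^{\alpha d/2}\rceil$ pairs. Then $1/\epsilon=O(n^{\alpha d})\le m^\alpha$ for large $n$.

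In both cases, building and solving the instances takes time $\tilde O(n^{k+5+3\alpha/2-\delta d})$. Answering the questions takes time $\tilde O(n^{d+q})=\tilde O(n^{k-d+1})$. For large $d$ the total is $O(n^{k-1})$, which contradicts the Clique Hypothesis. ■

### Proof of Theorem 4

Put $\alpha=1+2\beta$, so that both parts concern the time $O(m^{1+\beta-\delta})$. Take a $k$-CNF formula with $n$ variables and $O(n^k)$ clauses. Split the variables into a first part of size $n_1=\lfloor\beta n/(1+\beta)\rfloor$ and a second part of size $n_2=n-n_1$.

Divide the first part into $O(\sqrt n)$ groups of at most $\sqrt n$ variables. Code the assignments of each group by one block of switches. Then $r=n_1+o(n)$.

Let $p=1$. Join $a_1$ to $b_1$ by $2^{n_2}$ internally disjoint branches, one for each assignment of the second part. A branch is an unlabelled arc followed by bundles in series, chosen as follows. For each clause not satisfied by the assignment of the branch, consider the at most $k$ groups which the clause meets. Insert one bundle for every joint assignment of these groups that falsifies the clause. If such a clause meets no group, omit the branch.

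Let $\omega$ select an assignment of the first part. A branch survives in $H_\omega$ exactly when the two assignments together satisfy the formula. So $2^{n_1}$ questions decide satisfiability.

Each branch has $2^{O(\sqrt n)}$ arcs, so $h\le2^{n_2+o(n)}$. By Theorem 1,

$$1/\epsilon\le2^{2n_1+n_2+o(n)},$$

and the linear frontier has at most $2^{n_1+o(n)}$ vertices. Since $n_1\le\beta n_2$, we can pad to $m=2^{n_2+o(n)}$ arcs so that $1/\epsilon\le m^\alpha$ and the number of vertices is at most $m^\beta$.

The exact frontier is itself an $\epsilon$-approximation. An algorithm as in (a) or (b) would therefore decide satisfiability in time

$$2^{(1-\delta/(1+\beta))n+o(n)}+2^{n_1+o(n)}+2^{n_2+o(n)} .$$

The saving in the exponent does not depend on $k$, which contradicts SETH. ■
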